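# Sample-Path Optimization with Hidden Finite-Dimensional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** A sample-path method that visits $Q$ points with $N$ common scenarios makes $NQ$ simulation runs. We reduce this product to $O(N\log N+QN^\theta)$ expected runs, where $\theta=\max\{1/2,\,d/(d+2s)\}$, when the response is a uniformly Hölder function of order $s$ of a random vector in $[0,1]^d$. The vector is never observed and its law is unknown; only $d$ and $s$ are given. The points may be chosen adaptively from a finite set. The expected error, averaged over the points, matches the standard uniform bound for the full sample average up to logarithmic factors. We apply the scheme to nonconvex problems in $n$ variables whose sample gradients and their difference quotients have this smoothness. It finds an $\varepsilon$-stationary point with $\tilde O(n^2\varepsilon^{-\beta})$ function values, where $\beta=\max\{2,\ 3-4s/(d+2s)\}$. A lower bound in dimension $O(\log(1/\varepsilon))$ shows that no method with cost polynomial in $n$ has a smaller exponent.

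**Keywords** sample-path method, simulation-based optimization, common random numbers, derivative-free optimization, complexity

## 1 Introduction

In simulation-based optimization, the main expense is running the simulator. The user can usually repeat a random seed at different parameter values, but may know little about how that seed affects the output. This paper asks how much can be gained from the ability to repeat seeds.

We consider the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x)=\mathbb E[F(x,\xi)]. \tag{1.1}$$

The *scenarios* $\xi_1,\xi_2,\dots$ are independent copies of $\xi$. A *run* names a point $x$ and an index $i$, and returns the number $F(x,\xi_i)$. Neither $\xi_i$ nor its law $P$ is revealed. The sample-path method [22] applies a deterministic solver to

$$\hat f^N(x)=\frac1N\sum_{i=1}^N F(x,\xi_i), \tag{1.2}$$

so that $Q$ trial points cost $NQ$ runs.

Deng and Ferris [9] introduced the Variable-Number Sample-Path (VNSP) scheme to lower this cost. A Bayesian test keeps the sample number small until more accuracy is needed. The savings occur in the early iterations, since the sample number never decreases.

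Later work quantified the cost of reaching $\|\nabla f(x)\|\le\varepsilon$. Adaptive-sampling trust region methods with common random numbers have bounds of order $\varepsilon^{-4}$ [13]. For smooth sample functions, recursive variance reduction needs $O(n\varepsilon^{-3})$ runs [14]. The exponent $3$ is optimal in high dimension under mean-squared smoothness, even with gradients [3]. None of these results assumes regularity in $\xi$.

We show that regularity in $\xi$ can be exploited without observing $\xi$. Suppose that $\xi\in[0,1]^d$ and that the dependence on $\xi$ has Hölder order $s>0$, where $d$ and $s$ are known. The vector $\xi$ need not be the input of the simulator. It can be any latent variable through which the seed acts. Put

$$\gamma=\min\Big\{1,\frac{2s}d\Big\},\qquad \theta=\frac1{1+\gamma},\qquad \beta=1+2\theta=\max\Big\{2,\ 3-\frac{4s}{d+2s}\Big\}. \tag{1.3}$$

Our first result concerns an arbitrary solver that chooses its $Q$ points adaptively from a finite set $\mathcal Z$. A new VNSP scheme serves this solver with $O(N\log N+QN^\theta)$ expected runs. Its expected error, averaged over the $Q$ points, is within logarithmic factors of $\sqrt{\log(2|\mathcal Z|)/N}$, the usual uniform bound for (1.2).

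Our main result is that $\beta$ is the complexity exponent of (1.1) under Assumptions 1 and 2 below, among methods whose cost is polynomial in $n$. An $\varepsilon$-stationary point can be found with $\tilde O(n^2\varepsilon^{-\beta})$ runs. Conversely, $\Omega(\varepsilon^{-\beta})$ runs are needed in dimension $O(\log(1/\varepsilon))$, even if each run reveals its scenario and its gradient. Thus hiding the scenarios does not change the exponent. We have $\beta<3$ for every finite $d$ and every $s>0$. For $s\ge d/2$ we have $\beta=2$, the exponent of steepest descent without noise.

A toy example explains the gain. Let $\xi$ be a scalar, and suppose that $F(x^0,\cdot)$ is strictly increasing at a known point $x^0$. One run per scenario at $x^0$ sorts the sample path. A small stratified subsample then suffices at every other point. In general no such $x^0$ exists, and each point may distinguish only a few scenarios. The similarities must be learned along the solver's path, which itself depends on earlier sampling errors. Controlling this feedback is the main difficulty.

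The rate $\varepsilon^{-2d/(d+2s)}$ for one integral with accessible nodes is due to Bakhvalov [5]; see also [20]. In optimization, the geometry of the scenarios is used in scenario reduction [11], variance reduction with neighbors [16], local polynomial regression of gradients [17], and stratified trust region methods [2]. These methods need access to the random inputs. Reduced-basis control variates [6] and blind regression [19] use responses alone, and are the closest precedents for our predictions. To our knowledge, their guarantees do not cover a solver that reacts to the estimates.

We borrow several tools: multilevel sums with random levels [15, 21], exponential weights with randomly requested feedback [8, 18], calibration weights [10], and counting arguments from adaptive data analysis [12]. The new step is to calibrate the prediction residuals, which spreads the effect of the feedback over all iterations.

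Section 2.1 describes interpolation across scenarios, Section 2.2 the optimization algorithm, and Section 2.3 the sampling scheme. Section 3 proves the upper bounds and Section 4 the lower bounds.

## 2 The Extended Sample-Path Algorithm

Let $p=\lceil s\rceil-1$. For a vector-valued function $\varphi$ on $[0,1]^d$, let $\|\varphi\|_s$ be the larger of

$$\max_{|\alpha|\le p}\ \sup_\xi\|\partial^\alpha\varphi(\xi)\|\qquad\text{and}\qquad \max_{|\alpha|=p}\ \sup_{\xi\ne\xi'}\frac{\|\partial^\alpha\varphi(\xi)-\partial^\alpha\varphi(\xi')\|}{\|\xi-\xi'\|^{s-p}}.$$

Unmarked vector norms are Euclidean, and $\nabla$ acts on $x$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $s$. The law $P$ on $[0,1]^d$ is arbitrary.

**Assumption 1** *Each $F(\cdot,\xi)$ is differentiable, and for all $x,y\in\mathbb R^n$,*

$$\|\nabla F(x,\cdot)\|_s\le1,\qquad \|\nabla F(x,\cdot)-\nabla F(y,\cdot)\|_s\le\|x-y\|.$$

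**Assumption 2** *The function $F(0,\cdot)$ is integrable and $f(0)-\inf f\le1$.*

Other constants can be reduced to $1$ by scaling $F$. Assumption 1 corresponds to the bounded gradient and Hessian condition of [9], with the supremum over $\xi$ replaced by a Hölder norm.

### 2.1 Interpolation across scenarios

The scheme will be applied to several families of responses, so we describe it abstractly. Let $\mathcal Z$ be a finite set of *requests*. Let $G(z,\xi)\in\mathbb R^b$ be measurable in $\xi$, with $\|G\|\le1$. A *call* evaluates $G$ at one request and one scenario. Write

$$g(z)=\mathbb E\,G(z,\xi),\qquad \hat g^N(z)=\frac1N\sum_{i=1}^NG(z,\xi_i),\qquad \Lambda=b+\log(2|\mathcal Z|).$$

We set aside $M$ further independent scenarios $\zeta_1,\dots,\zeta_M$, called *landmarks*. A *rule* is a vector $R\in\mathbb R^M$. Its prediction $G_R(z)$ is the projection of $\sum_lR_lG(z,\zeta_l)$ onto the unit ball. The quality of a finite set $\mathcal R$ of rules is measured by

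$$\kappa=\mathbb E\ \min_{R^1,\dots,R^M\in\mathcal R}\ \max_{z\in\mathcal Z}\ \frac1M\sum_{i=1}^M\|G(z,\xi_i)-G_{R^i}(z)\|^2. \tag{2.1}$$

Let $r=\binom{d+p}{d}$. The *standard rules* are the vectors with at most $r$ nonzero entries, each an integer multiple of $1/M$ in $[-1,1]$. There are at most $(M(2M+1))^r$ of them. This set does not depend on the positions of the scenarios.

**Lemma 1** *If $\|G(z,\cdot)\|_s\le1$ for every $z$, then the standard rules satisfy $\kappa\le CM^{-\gamma}\log(2M)$.*

*Proof* Let $e=\min_R\max_z\|G(z,\xi)-G_R(z)\|$, with $\xi$ independent of the landmarks. Then $e\le2$ and $\kappa\le\mathbb Ee^2$.

Fix $j\ge0$ and divide the cube into $2^{jd}$ equal cells. Associate with each of the points $\xi,\zeta_1,\dots,\zeta_M$ its vector of $r$ monomials of degree at most $p$. Among the points of each cell, select a basis of maximal volume for the span of these vectors, breaking ties uniformly at random. By Cramer's rule, every vector of the cell is a combination of this basis with coefficients in $[-1,1]$. This is the barycentric spanner of [4].

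At most $r2^{jd}$ points are selected. By exchangeability, $\xi$ is selected with probability at most $r2^{jd}/M$. If it is not selected, a combination of at most $r$ landmarks from its cell reproduces the value at $\xi$ of every polynomial of degree at most $p$. By Taylor's theorem, it reproduces every $G(z,\xi)$ to within $C2^{-js}$. Rounding the coefficients adds at most $r/M$, and projection does not increase the error. Hence

$$\Pr\big(e>C2^{-js}+r/M\big)\le r2^{jd}/M.$$

Let $j_0$ be the largest integer with $2^{j_0d}\le M$. Summing over the scales gives

$$\mathbb Ee^2\le C\Big(\frac1M+\sum_{j=1}^{j_0}\frac{2^{j(d-2s)}}M+2^{-2sj_0}\Big).$$

Each of the $j_0+2$ terms is at most $CM^{-\gamma}$. $\square$

### 2.2 The core algorithm

The outer iteration takes trust region steps of fixed radius on linear models. Model gradients are built from increments over nested time scales, as in [14, 23].

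Given $\varepsilon\in(0,1/2]$, choose the integer $J$ so that $\Delta=2^{-J}\in(\varepsilon/12,\varepsilon/6]$. Set

$$K=4^J,\qquad h=\Delta^2/\sqrt n,\qquad \rho_j=2^j\Delta,\qquad \ell=\log(2n/\varepsilon).$$

Let $D(x,\xi)$ be the forward-difference gradient of $F(\cdot,\xi)$ with step $h$. Its $l$th coordinate is the average of $\partial_lF(x+\tau he_l,\xi)$ over $\tau\in[0,1]$. Assumption 1 therefore gives

$$\|D(x,\cdot)-\nabla F(x,\cdot)\|_s\le\sqrt n\,h/2=\Delta^2/2. \tag{2.2}$$

Let $\mathcal X=\{x\in h\mathbb Z^n:\|x\|\le1/\Delta\}$. We use $J+1$ response families:

$$G^{(J)}(x,\xi)=\frac{D(x,\xi)}2,\qquad G^{(j)}((x,y),\xi)=\frac{D(x,\xi)-D(y,\xi)}{2\rho_j}\quad(0\le j<J).$$

Here $x,y\in\mathcal X$, with $\|x-y\|\le\rho_j$ in family $j$. By (2.2), all these responses have Hölder norm at most $1$. Each family has $\Lambda\le Cn\ell$, and each call costs at most $2(n+1)$ runs.

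Let $j(k)$ be the largest $j\le J$ such that $2^j$ divides $k$. The number $Q_j$ of indices $0\le k<K$ with $j(k)=j$ is at most $K/2^j$.

**Algorithm 1** Set $x_0=0$. Let $N^{(0)}$ be the least power of two exceeding $C_0n\ell^6$, for a sufficiently large constant $C_0=C_0(d,s)$.

1. For each $j=0,\dots,J$, start an independent copy of the scheme of Section 2.3 for $G^{(j)}$. Use $Q=Q_j$, $N=N^{(j)}:=4^jN^{(0)}$, the least power of two $M\ge N^\theta$, and the standard rules.
2. For $k=0,\dots,K-1$, put $j=j(k)$.
   - (a) If $j=J$, submit $x_k$ to copy $J$. Let $g_k$ be twice its answer.
   - (b) If $j<J$, submit $(x_k,x_{k-2^j})$ to copy $j$. Let $g_k$ be $g_{k-2^j}$ plus $2\rho_j$ times its answer.
   - (c) Round each coordinate of $-\Delta g_k/\|g_k\|$ toward zero to a multiple of $h$. Add the result to $x_k$ to obtain $x_{k+1}$. If $g_k=0$, set $x_{k+1}=x_k$.
3. Return a uniformly chosen point $\bar x$ among $x_0,\dots,x_{K-1}$.

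Every step has length at most $\Delta$, so all requests are admissible.

**Lemma 2** *Under Assumptions 1 and 2,*

$$\frac1K\sum_{k<K}\|\nabla f(x_k)\|\le\frac52\Delta+\frac2K\sum_{k<K}\|g_k-\nabla f(x_k)\|.$$

*Proof* Rounding changes the step by at most $\Delta^2$. Since $\nabla f$ is bounded by $1$ and is $1$-Lipschitz,

$$f(x_{k+1})\le f(x_k)-\Delta\|\nabla f(x_k)\|+2\Delta\|g_k-\nabla f(x_k)\|+\tfrac32\Delta^2.$$

This also holds when $g_k=0$. Sum over $k$ and use $K\Delta^2=1$. $\square$

### 2.3 Calibrated VNSP scheme

We return to the setting of Section 2.1. The inputs are the number $Q$ of requests, powers of two $M\le N$, and the set $\mathcal R$. Request $z_t$ may depend on all scenarios and on everything that has happened earlier. We require only that the random draws made in answering it are fresh.

The *levels* are $m=M,2M,\dots,N/2$. Level $m$ accounts for the effect of doubling the sample path:

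$$\hat g^{2m}(z)-\hat g^m(z)=\frac1{2m}\sum_{i=1}^m\big(G(z,\xi_{m+i})-G(z,\xi_i)\big). \tag{2.3}$$

At time $t$, the sample number $N_t\in\{M,2M,\dots,N\}$ is drawn so that

$$\Pr(N_t\ge2m)=\min\Big\{1,\frac N{mQ}\Big\}\quad\text{for every level }m. \tag{2.4}$$

Level $m$ is *complete* at time $t$ if $N_t\ge2m$. In that case (2.3) is computed exactly. Otherwise it is estimated from the following three quantities. Each level keeps its own versions, and we suppress the index $m$. Let $S_t$ be the set of times before $t$ at which the level was complete.

*Predictions.* For $i\le2m$, let $\tilde G_{t,i}$ be the average of $G_R(z_t)$ over $R\in\mathcal R$, with weights proportional to

$$\exp\Big(-\frac18\sum_{u\in S_t}\|G(z_u,\xi_i)-G_R(z_u)\|^2\Big). \tag{2.5}$$

*Calibration vector.* Let $A_t$ be the $m\times b$ matrix of residual differences, with rows

$$a_{t,i}=\big(G(z_t,\xi_{m+i})-\tilde G_{t,m+i}\big)-\big(G(z_t,\xi_i)-\tilde G_{t,i}\big).$$

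This matrix is defined at every time, and is fully observed at complete times. Let $w_t$ be the orthogonal projection of $\mathbf 1\in\mathbb R^m$ onto the span of the columns of the matrices $A_u$, $u\in S_t$.

*Correction.* Draw $N/m$ indices independently, choosing $i$ with probability $w_{t,i}^2/\|w_t\|^2$. Evaluate the corresponding rows of $A_t$. Let $Y_t$ be the average of $\|w_t\|^2a_{t,i}/w_{t,i}$ over these draws. If $w_t=0$, put $Y_t=0$. With respect to these draws,

$$\mathbb EY_t=A_t^Tw_t,\qquad \mathbb E\|Y_t-A_t^Tw_t\|^2\le\frac mN\|w_t\|^2\|A_t\|_F^2. \tag{2.6}$$

*The calibrated VNSP scheme* On receiving $z_t$:

1. Evaluate $G(z_t,\cdot)$ at the landmarks.
2. Draw $N_t$ by (2.4), and evaluate $G(z_t,\xi_i)$ for $i\le N_t$.
3. For each level $m\ge N_t$, compute the predictions and the correction.
4. Return

$$\tilde g_t=\hat g^{N_t}(z_t)+\sum_{m\ge N_t}\frac1{2m}\Big[\sum_{i=1}^m(\tilde G_{t,m+i}-\tilde G_{t,i})+Y_t\Big]. \tag{2.7}$$

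Comment 1: Without $Y_t$, the error at a level would be proportional to $A_t^T\mathbf 1$. For requests fixed in advance, this is a sum of conditionally independent symmetric terms. An adaptive solver can destroy that symmetry and then exploit the same imbalance repeatedly. The correction removes, in expectation, the imbalance in every direction already observed.

## 3 Complexity Analysis of the Algorithm

We first bound the residuals and the calibration vector at one level. A level with $N/m\ge Q$ is always complete and contributes no error. We therefore fix a level with

$$q:=N/m<Q,$$

and write $S=S_{Q+1}$ and $L=\log|\mathcal R|$. The set $S$ is independent of the scenarios and $\mathbb E|S|=q$.

**Lemma 3** *The residuals satisfy*

$$\mathbb E\sum_{t\in S}\|A_t\|_F^2\le4m(8L+q\kappa).$$

*Proof* If $\|y\|\le1$, then $v\mapsto\exp(-\|y-v\|^2/8)$ is concave on the unit ball. Hence, at a complete time, the sum of the weights (2.5) is multiplied by at most $\exp(-\|G(z_t,\xi_i)-\tilde G_{t,i}\|^2/8)$. Comparing the final sum with one of its terms gives the familiar bound [18]

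$$\sum_{t\in S}\|G(z_t,\xi_i)-\tilde G_{t,i}\|^2\le8L+\sum_{t\in S}\|G(z_t,\xi_i)-G_R(z_t)\|^2 \tag{3.1}$$

for every $R\in\mathcal R$ and every sequence of requests.

Split the $2m$ scenarios into groups of size $M$, and choose the minimizing rules of (2.1) in each group. At every request, the total squared error of these rules is at most a variable $V$ that depends only on the scenarios and landmarks, with $\mathbb EV=2m\kappa$. Summing (3.1) over $i$ gives $\sum_{t\in S}\|A_t\|_F^2\le2(16mL+|S|V)$. Take expectations. $\square$

The next lemma controls the dependence of the requests on the scenarios.

**Lemma 4** *The calibration vector satisfies $\mathbb E\|w_{Q+1}\|^2\le8q\Lambda$.*

*Proof* Condition on the landmarks. For a deterministic list $\mathbf z\in\mathcal Z^\nu$, let $W(\mathbf z)$ be the calibration vector obtained when $\mathbf z$ is the list of requests at complete times. It is the projection of $\mathbf 1$ onto the column space of an $m\times b\nu$ matrix $A$.

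The same prediction procedure is applied to each scenario. Thus row $i$ of $A$ has the form $\varphi(\xi_{m+i})-\varphi(\xi_i)$, for a function $\varphi$ determined by the list and the landmarks. These rows are independent and symmetric. Multiplying them by independent fair signs $\sigma_i$ leaves the law of $A$ unchanged. It follows that $\|W(\mathbf z)\|$ has the law of $\|\Pi\sigma\|$, where $\Pi$ is an orthogonal projector of rank at most $b\nu$, independent of $\sigma$.

If $Z$ is an independent standard normal vector, then

$$\mathbb Ee^{\|\Pi\sigma\|^2/4}=\mathbb Ee^{Z^T\Pi\sigma/\sqrt2}\le\mathbb Ee^{\|\Pi Z\|^2/4}\le2^{b\nu/2}.$$

However the requests were chosen, $w_{Q+1}=W(\mathbf z)$ for some list of length $|S|$. Summing over all lists gives

$$\mathbb E\exp\Big(\tfrac14\|w_{Q+1}\|^2-|S|\Lambda\Big)\le\sum_{\nu\ge0}|\mathcal Z|^\nu2^{b\nu/2}e^{-\nu\Lambda}\le2.$$

By Jensen's inequality, $\mathbb E\|w_{Q+1}\|^2\le4(q\Lambda+\log2)\le8q\Lambda$. $\square$

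**Theorem 1** *Let $\mathcal Z$ be finite and $\|G\|\le1$. For any adaptive sequence of $Q$ requests as in Section 2.3, the expected number of calls is at most*

$$N\log_2(N/M)+Q\,(2M+4N/M),$$

*and*

$$\mathbb E\,\frac1Q\sum_{t=1}^Q\|\tilde g_t-g(z_t)\|\le\Big(2+16\sqrt L\,\log_2\frac NM\Big)\sqrt{\frac\Lambda N}+20\sqrt{\frac{\Lambda\kappa}M}. \tag{3.2}$$

*Proof* By (2.4), $\mathbb EN_t\le M+(N/Q)\log_2(N/M)$. Each request also uses $M$ landmark calls and at most $\sum_m2N/m\le4N/M$ correction calls. This proves the cost bound.

By (2.3) and (2.7), an incomplete level contributes

$$\frac1{2m}\Big[(Y_t-A_t^Tw_t)-A_t^T(\mathbf 1-w_t)\Big] \tag{3.3}$$

to $\tilde g_t-\hat g^N(z_t)$. The pair $(A_t,w_t)$ is determined before $N_t$ is drawn. Consequently, for any nonnegative function $X_t$ of this pair,

$$\mathbb E\,\frac1Q\sum_{t=1}^QX_t=\frac1q\,\mathbb E\sum_{t\in S}X_t. \tag{3.4}$$

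Consider the second term of (3.3). For $t\in S$, the vector $\mathbf 1-w_{t+1}$ is orthogonal to the columns of $A_t$, so

$$A_t^T(\mathbf 1-w_t)=A_t^T(w_{t+1}-w_t).$$

The vectors $w_t$ are projections of one vector onto increasing subspaces. Their increments are therefore orthogonal, and the Cauchy–Schwarz inequality gives

$$\sum_{t\in S}\|A_t^T(\mathbf 1-w_t)\|\le\Big(\sum_{t\in S}\|A_t\|_F^2\Big)^{1/2}\|w_{Q+1}\|.$$

By (3.4) and Lemmas 3 and 4,

$$\mathbb E\,\frac1Q\sum_{t=1}^Q\|A_t^T(\mathbf 1-w_t)\|\le\sqrt{32m\Lambda(8L/q+\kappa)}. \tag{3.5}$$

For the first term of (3.3), use (2.6) and $\|w_t\|\le\|w_{Q+1}\|$. Its expected average norm is at most

$$\Big(\frac{\mathbb E\|w_{Q+1}\|^2}q\Big)^{1/2}\Big(\mathbb E\,\frac1Q\sum_{t=1}^Q\|A_t\|_F^2\Big)^{1/2}.$$

By (3.4) and the same lemmas, this is also bounded by the right side of (3.5). Since $mq=N$, the expected average error of the level is at most

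$$16\sqrt{\Lambda L/N}+\sqrt{32\Lambda\kappa/m}.$$

There are $\log_2(N/M)$ levels, and the second terms sum to at most $20\sqrt{\Lambda\kappa/M}$.

Finally, $\|\hat g^N(z)-g(z)\|$ has mean at most $N^{-1/2}$ and changes by at most $2/N$ when one scenario is replaced. The bounded differences inequality gives

$$\mathbb E\max_z\|\hat g^N(z)-g(z)\|\le\frac{1+\sqrt{2\log|\mathcal Z|}}{\sqrt N}\le2\sqrt{\frac\Lambda N}.$$

Adding these bounds proves (3.2). $\square$

**Corollary 1** *Suppose also that $\|G(z,\cdot)\|_s\le1$ for all $z$. Use the standard rules and the least power of two $M\ge N^\theta$. Then the scheme makes at most $N\log_2N+8QN^\theta$ calls in expectation, and*

$$\mathbb E\,\frac1Q\sum_{t=1}^Q\|\tilde g_t-g(z_t)\|\le C\log^{3/2}(2N)\sqrt{\Lambda/N}.$$

*Proof* Since $\theta\ge1/2$, we have $N/M\le N^\theta$. Moreover, $M\le2N^\theta$ and $L\le C\log(2N)$. Lemma 1 and $\theta(1+\gamma)=1$ give $\kappa/M\le C\log(2N)/N$. Apply Theorem 1. $\square$

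**Theorem 2** *Under Assumptions 1 and 2, Algorithm 1 returns $\bar x$ with $\mathbb E\|\nabla f(\bar x)\|\le\varepsilon$. Its expected number of runs is at most*

$$C\ell^7\big(n^2\varepsilon^{-2}+n^{1+\theta}\varepsilon^{-\beta}\big).$$

*Proof* If every answer equaled its target, the increments would telescope to $g_k=\int D(x_k,\xi)\,dP(\xi)$. An answer of copy $j$ enters exactly $2^j$ model gradients, each time with multiplier $2\rho_j$. We have $2^jQ_j\le K$ and $\rho_j/\sqrt{N^{(j)}}=\Delta/\sqrt{N^{(0)}}$. Corollary 1 and (2.2) therefore give

$$\mathbb E\,\frac1K\sum_{k<K}\|g_k-\nabla f(x_k)\|\le\frac{\Delta^2}2+C(J+1)\log^{3/2}(2N^{(J)})\sqrt{\frac{n\ell}{N^{(0)}}}\;\Delta.$$

Here $J\le C\ell$ and $\log(2N^{(J)})\le C(\ell+\log C_0)$. For sufficiently large $C_0$, the right side is at most $3\Delta/2$. Lemma 2 yields $\mathbb E\|\nabla f(\bar x)\|\le6\Delta\le\varepsilon$.

Since $2\theta\ge1$, the expected number of calls is at most

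$$\sum_{j=0}^J\Big(N^{(j)}\log_2N^{(j)}+8\,\frac{4^J}{2^j}\big(4^jN^{(0)}\big)^\theta\Big)\le C\ell\Big(4^JN^{(0)}+2^{J(1+2\theta)}(N^{(0)})^\theta\Big).$$

Use $2^J<12/\varepsilon$ and multiply by $2(n+1)$. $\square$

Comment 2: Run the algorithm with $\varepsilon/6$ and stop it at six times the resulting cost bound. By Markov's inequality, this gives a fixed budget and an $\varepsilon$-stationary point with probability at least $2/3$.

## 4 Lower Bounds

Both bounds in this section use Bakhvalov's random bumps [5]. Fix a smooth $\psi$ with compact support in $(0,1)^d$ and integral $1$. Divide the cube into $M=\mu^d$ equal cells, and let $\psi_1,\dots,\psi_M$ be the translates of $\psi(\mu\,\cdot)$ to these cells. Under the uniform law, $\mathbb E\psi_l=1/M$. For any unit vectors $\sigma_l$,

$$\Big\|\sum_l\sigma_l\psi_l\Big\|_s\le C\mu^s. \tag{4.1}$$

We also use a standard testing fact. Distinguishing Bernoulli means $1/2$ and $1/2+\delta$ with success probability $2/3$ requires $\Omega(\delta^{-2})$ observations.

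**Theorem 3** *Let $\varepsilon\le c$, $b=1$, $\mathcal Z=\{1,\dots,Q\}$ and $z_t=t$. Suppose a procedure has expected average absolute error at most $\varepsilon$ for every $P$ and every $G$ with $\max_z\|G(z,\cdot)\|_s\le1$. On some such instance it makes at least*

$$c\big(\varepsilon^{-2}+Q\varepsilon^{-2d/(d+2s)}\big)$$

*calls in expectation, even if each call reveals its scenario.*

*Proof* First let $G(z,\xi)=\xi_{(1)}$, where the first coordinate $\xi_{(1)}$ is Bernoulli with mean $1/2$ or $1/2+20\varepsilon$. The average of the answers distinguishes these laws with probability at least $0.9$. Truncation at ten times the larger expected cost leaves probability $0.8$. This gives the first term.

Next let $P$ be uniform and $G(z,\cdot)=c\mu^{-s}\sum_l\sigma_{z,l}\psi_l$, with independent fair signs. We may suppose that each call reveals the sign of its cell. Let $U_z$ signs of request $z$ remain unrevealed at the end. They are conditionally independent and fair. By symmetry and Khintchine's inequality, the conditional expected error at $z$ is at least

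$$c\mu^{-s}M^{-1}\sqrt{U_z}\ \ge\ c\mu^{-s}M^{-3/2}U_z.$$

With at most $QM/2$ expected calls, the expected average error is thus at least $cM^{-1/2-s/d}$. Choose the largest $\mu$ for which this exceeds $\varepsilon$. $\square$

Hence Corollary 1 is optimal for scalar responses when $2s\le d$, up to powers of $\log|\mathcal Z|$ and $\log(1/\varepsilon)$.

For optimization, we force a method to solve order $1/\varepsilon$ integration problems in succession. The construction combines the chain principle of [3, 7] with a hidden path in the spirit of [1]. Five blocks of variables are used repeatedly, which keeps the dimension logarithmic.

Let $T$ be a large integer. Let $\mu$ be the largest integer with $\mu^{d/2+s}\le T$, and put $k=\lceil C_1\log T\rceil$ for a large constant $C_1$. Draw independent uniform vectors $\sigma_{j,l}\in\{\pm k^{-1/2}\}^k$. For $1\le j\le T+1$, set

$$\Phi_j(\xi)=\sqrt M\sum_l\sigma_{j,l}\psi_l(\xi),\qquad v_j=\int\Phi_j\,dP=\frac1{\sqrt M}\sum_l\sigma_{j,l},$$

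where $P$ is uniform. By (4.1), $\|\Phi_j\|_s\le CT$. The coordinates of $\sqrt k\,v_j$ are independent, uniformly sub-Gaussian, and of variance $1$. By Bernstein's inequality, with probability at least $7/8$,

$$0.9\le\|v_j\|\le1.1\quad\text{for all }j. \tag{4.2}$$

Write $x=(u,y^0,\dots,y^4)\in\mathbb R\times(\mathbb R^k)^5$. Define

$$\pi(y)=\frac y{\sqrt{1+\|y\|^2}},\qquad \pi_j=\pi(y^{\,j\bmod5}),\qquad a_j=v_j^T\pi_j\quad(j\ge1),$$

and put $a_{-1}=a_0=0$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $1\le j\le T$, let

$$\alpha_j=\chi(6a_j-3),\qquad \eta_j=\chi(4a_j-1),\qquad \omega_j(u)=\chi(u-j+1)-\chi(u-j).$$

Also set $\alpha_0=\eta_0=1$, $\omega_0=1-\chi$, and $\lambda=1/(64\|\chi'\|_\infty)$. The unscaled sample function is

$$\begin{aligned}H(x,\xi)={}&u-2u\sum_{j=0}^T\omega_j(u)\alpha_j+\frac\lambda{20}\sum_{i=0}^4\sqrt{1+\|y^i\|^2}\\&-\lambda\sum_{j=0}^T\chi(2-|u-j|)\,\eta_j\,\big[4+a_{j-1}+a_j+\Phi_{j+1}(\xi)^T\pi_{j+1}\big].\end{aligned} \tag{4.3}$$

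Its mean $\bar H$ is obtained by replacing $\Phi_{j+1}^T\pi_{j+1}$ with $a_{j+1}$.

**Lemma 5** *Assume (4.2). There is a constant $C_2$ such that $F=H/(C_2T)$ satisfies Assumptions 1 and 2. Moreover, $\|\nabla\bar H(x)\|\le\lambda/200$ implies $a_T>1/4$.*

*Proof* At each point, only a bounded number of terms in (4.3) are nonzero. The first two derivatives of $\pi$ are bounded independently of $k$, and $0\le u\le T+1$ wherever $\sum_j\omega_j\alpha_j$ is not locally constant. Since $H$ is affine in the $\Phi_j$, both $\|\nabla H(x,\cdot)\|_s$ and $\|\nabla^2H(x,\cdot)e\|_s$ are at most $CT$ for unit vectors $e$. The mean of each bracket in (4.3) lies in $(0,8)$, so $\bar H(0)-\inf\bar H\le T+2$. This proves the first assertion.

Now suppose that $\|\nabla\bar H(x)\|\le\lambda/200$, and let $\Psi=u-2u\sum_j\omega_j\alpha_j$. The second line of (4.3) contributes at most $32\lambda\|\chi'\|_\infty=1/2$ to $|\partial_u\bar H|$. Therefore

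$$|\partial_u\Psi|<1. \tag{4.4}$$

For $u\le0$ we have $\partial_u\Psi=-1$, so $u>0$. If $\alpha_j=0$ for every $j$ with $|u-j|<1$, then $\partial_u\Psi=1$. Hence some $j\in\{0,\dots,T\}$ has $|u-j|<1$ and $\alpha_j>0$. For this index, $\chi(2-|u-j|)\eta_j=1$.

Take any $i\ge1$ with $|i-j|\le1$. We claim that $a_i>2/3$. Regard the overlaps $a_1,a_2,\dots$ temporarily as separate variables. Every term of $\bar H$ is nonincreasing in $a_i$, and term $j$ of the second line has derivative at most $-\lambda$. Thus $\partial\bar H/\partial a_i=-\lambda_i$ with $\lambda_i\ge\lambda$. Any other index congruent to $i$ modulo $5$ is more than $3$ away from $u$, and contributes nothing. The gradient in the block $y=y^{\,i\bmod5}$ is therefore

$$-\lambda_i\,\pi'(y)v_i+\frac\lambda{20}\pi(y). \tag{4.5}$$

Put $\varrho=\sqrt{1+\|y\|^2}$. The matrix $\pi'(y)$ has eigenvalue $\varrho^{-3}$ along $y$ and $\varrho^{-1}$ on the orthogonal complement. If $\|y\|\le2$, then (4.5) has norm at least $(0.9\cdot5^{-3/2}-0.05)\lambda>\lambda/200$. Hence $\|y\|>2$, which gives $\varrho^2>5$ and $\|\pi(y)\|>0.89$.

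Let $v_\parallel=v_i^Ty/\|y\|$, and let $v_\perp$ be the part of $v_i$ orthogonal to $y$. The two components of (4.5) give

$$\lambda_i\varrho^{-3}v_\parallel\ge0.79\,\lambda/20,\qquad \lambda_i\varrho^{-1}\|v_\perp\|\le\lambda/200.$$

It follows that $\|v_\perp\|\le0.03\,v_\parallel$. By (4.2), $v_\parallel>0.89$, so $a_i>0.89^2>2/3$, as claimed.

In particular, $\alpha_i=1$ for all $i\in\{0,\dots,T\}$ with $|u-i|<1$. If $u\le T$, then $\sum_i\omega_i(u)=1$ and $\sum_i\omega_i'(u)=0$. This gives $\partial_u\Psi=-1$, contrary to (4.4). Thus $u>T$, $j=T$, and $a_T>2/3$. $\square$

**Theorem 4** *Let $\varepsilon\le c$ and $n\ge C\log(1/\varepsilon)$. Consider a randomized method that, on every problem satisfying Assumptions 1 and 2, makes at most $B$ runs and returns $\bar x$ with $\|\nabla f(\bar x)\|\le\varepsilon$ with probability at least $2/3$. Then*

$$B\ge c\,\varepsilon^{-\beta}.$$

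*This holds even if each run also reveals $\xi_i$ and $\nabla F(x,\xi_i)$.*

*Proof* We treat the two ranges in (1.3) separately.

*Case (a): $2s\ge d$.* Take

$$F(x,\xi)=\tfrac12\Big(\sqrt{1+x_{(1)}^2}-\xi_{(1)}\arctan x_{(1)}\Big),$$

where $\xi_{(1)}$ is Bernoulli with mean $1/2$ or $1/2+10\varepsilon$. Both assumptions hold. For small $\varepsilon$, every $\varepsilon$-stationary point has $|x_{(1)}|\le1$. There the two gradients differ by at least $5\varepsilon/2$, so no point is $\varepsilon$-stationary for both laws. The method must distinguish the laws from at most $B$ scenarios. Hence $B\ge c\varepsilon^{-2}$.

*Case (b): $2s<d$.* Use (4.3) with $T=\lfloor\lambda/(200C_2\varepsilon)\rfloor$, adding unused variables if $n>5k+1$. Count the output as a final query. Put $m=\lfloor M/640\rfloor$ and suppose that there are at most $B'=Tm/2$ queries. Fix the scenarios and the method's own randomness, so that only the vectors $\sigma_{j,l}$ are random.

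For $1\le j\le T$, let $\tau_j$ be the first query at which $a_i>1/4$ for some $i\in\{j,\dots,T\}$. Put $\tau_j=\infty$ if there is none, and $\tau_0=0$. These times are nondecreasing. We claim that the events

$$E_j=\{\tau_j<\infty,\ \tau_j-\tau_{j-1}\le m\}$$

have probability at most $1/8$.

Fix $j$. Run the method on the function obtained by deleting all terms of index at least $j$ from the two sums over $0,\dots,T$ in (4.3). The deleted terms and their gradients vanish at all queries before $\tau_j$. So this auxiliary execution makes the same queries as the true one, up to and including query $\tau_j$.

In the auxiliary execution, $\Phi_j$ affects an answer only if $\eta_{j-1}>0$. Such an answer involves only one vector $\sigma_{j,l}$, which we reveal. Stop before answering the $(m+1)$st such query, or after $B'$ queries in total. Reveal further vectors, if needed, until exactly $m$ are known. On $E_j$, query $\tau_j$ is made in this stopped execution, because $\eta_{j-1}=0$ before $\tau_{j-1}$.

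Split $v_j=v'+v''$ into its revealed and unrevealed parts. Each newly revealed vector is uniform given the past. Hence $\mathbb E\|v'\|^2=m/M$ and $\Pr(\|v'\|>1/8)\le1/10$.

Given the revealed vectors and $\Phi_1,\dots,\Phi_{j-1}$, all auxiliary queries are fixed. By Hoeffding's inequality, each query has $(v'')^T\pi_j>1/8$ with probability at most $e^{-k/128}$. The same bound applies to $a_i>1/4$ for each $i>j$. Since $B'\le T^3$, a sufficiently large $C_1$ gives

$$\Pr(E_j)\le\tfrac1{10}+B'Te^{-k/128}\le\tfrac18.$$

If $\tau_T<\infty$, fewer than $T/2$ of the differences $\tau_j-\tau_{j-1}$ can exceed $m$. More than $T/2$ of the events $E_j$ then occur. Markov's inequality gives $\Pr(\tau_T<\infty)\le1/4$.

Average over the scenarios and the method's randomness, and condition on (4.2). By Lemma 5, the instance is admissible and success requires $\tau_T<\infty$. The success probability is thus at most $(1/4)/(7/8)<2/3$, a contradiction. Consequently,

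$$B+1>Tm/2\ge c\,T^{1+2d/(d+2s)}\ge c\,\varepsilon^{-\beta}.\qquad\square$$

## 5 Conclusions

A retained sample path need not be evaluated in full at every trial point. When the response is regular in a hidden finite-dimensional variable, occasional large sample numbers suffice to learn which scenarios behave alike. Calibration keeps the resulting estimates accurate on average, even when the solver reacts to them. Under Assumptions 1 and 2, Theorems 2 and 4 identify

$$\beta=\max\Big\{2,\ 3-\frac{4s}{d+2s}\Big\}$$

as the best exponent of $1/\varepsilon$ among methods with polynomial dependence on $n$. The exponent is the same whether runs return only function values or also reveal gradients and scenarios.

The results have several limits. Theorem 1 controls the average error over the requests, and an individual answer may be worse. The scheme needs $d$ and $s$, and its constants can grow quickly with them. Its arithmetic cost is polynomial for fixed $d$ and $s$, but we have counted only simulation runs and report no experiments. The optimal power of $n$ remains open, as does the exponent for each fixed $n$ when $2s<d$.
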